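\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumerate,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem*{remark}{Remark}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\A}{\mathbf{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Dual-Source SPIR over a Noiseless MAC:\\
A Short Proof of a Corrected Capacity Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In dual-source Symmetric Private Information Retrieval (SPIR), a client retrieves
one file from each of two non-colluding servers, which store $L_1,L_2\geq 2$ files.
The parties follow the protocol, and use a noiseless binary adder multiple-access
channel followed by a noiseless discussion. Chou stated that the capacity region is
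given by $(L_1-1)R_1+(L_2-1)R_2\leq 1/2$ and is achieved without time-sharing. We
give a short proof of this statement after one amendment to the model: in the
requirement that a server learn nothing about the files of the other server, it
does not overhear the messages sent by that server. The converse needs no
amendment. The achievability does: under the original definition, we prove that no
rate pair with $(L_1-1)R_1+(L_2-1)R_2=1/2$ is achievable, so the original
statement is false.
\end{abstract}

\section{Introduction}

Suppose that two servers store independent files and that a client wants one file
from each. The servers must not learn which files are wanted, the client must not
learn the remaining files, and neither server may learn the files of the other.
Chou~\cite{chou} calls this problem dual-source Symmetric Private Information
Retrieval (SPIR), and studies it when the resources are a noiseless binary adder
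multiple-access channel (MAC) and a public channel. The main result of that paper,
\cite[Theorem~1]{chou}, states that, with $L_i$ files at Server~$i$, the capacity
region is
\begin{equation}\label{eq:R}
\mathcal R\triangleq\Big\{(R_1,R_2)\in\mathbb R_+^2:
(L_1-1)R_1+(L_2-1)R_2\leq \tfrac12\Big\},
\end{equation}
and that time-sharing is not needed.

This statement cannot be proved as it stands, because it is false. In the scheme
of~\cite{chou}, a server that overhears the public answer of the other server can
decrypt it with its own channel input. We show that no other scheme avoids a leak:
at every rate pair with equality in \eqref{eq:R}, the other requirements force a
violation of the privacy between the servers (Theorem~\ref{th:false}). We therefore
amend that one requirement, by assuming in it that a server does not overhear the
messages sent by the other server. All other requirements are kept, with the whole
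discussion public.

In this paper, we give a short proof of the corrected theorem for all
$L_1,L_2\geq2$ (Theorem~\ref{th:main}). It is simpler than the argument
of~\cite{chou} in three places.
\begin{itemize}
\item The achievability in~\cite{chou} runs a two-file protocol $(L_1-1)(L_2-1)$
times on split files with chained masks, and then analyzes the composition. We use
one block, with one query and one answer per server. Client privacy comes from the
fact that the queries form a uniformly random sequence of distinct positions.
\item The converse in~\cite{chou} uses a round-by-round mutual information
computation and a continuity lemma for conditional entropy. We replace both by a
comparison of two error probabilities (Lemma~\ref{lem:files}).
\item The bound $H(X_1X_2|X_1+X_2)\leq1/2$ for independent bits is obtained
in~\cite{chou} from a two-variable optimization and three further
differentiations. We derive it in two lines from a divergence bound
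(Lemma~\ref{lem:half}).
\end{itemize}
Besides basic properties of entropy, the proof of Theorem~\ref{th:main} uses only
the inequalities of Chebyshev, Fano, and Pinsker.

\emph{Related works}: The idea of letting each server act as erasure noise for the
other is due to Chou~\cite{chou2021,chou}. Oblivious transfer over a MAC, with two
files per sender and no secrecy between the senders, is also studied
in~\cite{aghaee}. Masking the wanted file with unerased inputs and the other files
with erased inputs is the standard method for erasure
channels~\cite{ac,nw}. For one server with many files, see Mishra et
al.~\cite{mishra}, who also use secret keys against an eavesdropper, and Shekofteh
and Chou~\cite{sc}, who use one index set per file and no reduction to two files.
Our scheme is the two-server form of this known construction. Our converse keeps
the outline of~\cite{chou}, which goes back to Ahlswede and Csisz\'ar~\cite{ac},
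and uses the rectangle property of communication protocols~\cite{kn}. The
divergence identity in Lemma~\ref{lem:half} is familiar from Marton's proof of the
blowing-up lemma~\cite{marton}. The proof of Theorem~\ref{th:false} compares
entropies through Marton's coupling, a technique used by Polyanskiy and
Wu~\cite{pw} for interference channels.

Section~\ref{sec:ps} describes the model and Section~\ref{sec:res} states the
results. Sections~\ref{sec:ach} and~\ref{sec:conv} contain the whole proof of the
corrected theorem. Section~\ref{sec:false} deals with the original definition, and
Section~\ref{sec:conc} concludes.

\section{Problem Statement}\label{sec:ps}

Notation: We write $\llbracket 1,n\rrbracket\triangleq\{1,\dots,n\}$, and
$\bar\imath\triangleq3-i$ for $i\in\{1,2\}$. For a list $S$ of positions, $X^n[S]$
is the list of the corresponding components of $X^n$. The symbol $\oplus$ is
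bitwise addition modulo two, and logarithms are binary.

Fix $L_1,L_2\geq2$. All parties follow the protocol, and the servers do not
collude. We use the model of~\cite{chou}.\footnote{We refer to the revised version
of~\cite{chou}, in which the discussion follows the $n$ channel uses. An earlier
version also allowed discussion between channel uses, which we do not consider. As
in the rate computations of \cite[Section~IV]{chou}, a rate is the limit of the
file length divided by $n$.}

\begin{defn}\label{def:prot}
An $(n,m_1,m_2)$ protocol involves the following mutually independent random
variables:
\begin{itemize}
\item the files $F_{i,l}$, $l\in\llbracket1,L_i\rrbracket$, of Server
$i\in\{1,2\}$, each uniform on $\{0,1\}^{m_i}$, with $F_i\triangleq(F_{i,l})_l$;
\item the selections $Z_i$, uniform on $\llbracket1,L_i\rrbracket$, with
$Z\triangleq(Z_1,Z_2)$;
\item the local randomness $U_0$, $U_1$, $U_2$ of the client, Server~1, and
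Server~2.
\end{itemize}
Server $i$ inputs $X_i^n\in\{0,1\}^n$, a function of $(F_i,U_i)$, and the client
observes $Y^n\triangleq X_1^n+X_2^n\in\{0,1,2\}^n$. The client then exchanges
finitely many discrete messages with each server. A message of Server $i$ is a
function of $(F_i,U_i)$ and of the earlier messages from the client to Server $i$.
A message from the client to Server $i$ is a function of $(Z_i,U_0,Y^n)$ and of the
earlier messages of Server $i$. The transcript of this exchange is $\A_i$. Finally,
the client computes an estimate $\widehat F_i$ of $F_{i,Z_i}$ from
$(Z_i,U_0,Y^n,\A_i)$.
\end{defn}

Let $\A\triangleq(\A_1,\A_2)$, and let $\A^{(i)}$ be $\A$ without the messages sent
by Server $\bar\imath$. Let $V\triangleq(Z,U_0,Y^n,\A)$ be the view of the client.
Let $\bar F$ be the concatenation of the unselected files, which is a uniform
string of length
\[
b\triangleq(L_1-1)m_1+(L_2-1)m_2 .
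\]

\begin{defn}\label{def:ach}
The region $\mathcal C$ consists of the pairs $(R_1,R_2)$ for which there are
$(n,m_1,m_2)$ protocols such that, for $i\in\{1,2\}$ and $n\to\infty$, we have
$m_i/n\to R_i$ and
\begin{align}
\PP[\widehat F_i\neq F_{i,Z_i}]&\to0 &&\text{(reliability)},\label{eq:rel}\\
I(F_iX_i^nU_i\A;Z)&\to0 &&\text{(client privacy)},\label{eq:cli}\\
I(V;\bar F)&\to0 &&\text{(privacy of the unselected files)},\label{eq:uns}\\
I(F_iX_i^nU_i\A;F_{\bar\imath})&\to0 &&\text{(mutual privacy)}.\label{eq:mut}
\end{align}
The region $\mathcal C'$ is defined in the same way, with \eqref{eq:mut} replaced by
\begin{equation}\label{eq:mut2}
I(F_iX_i^nU_i\A^{(i)};F_{\bar\imath})\to0\qquad\text{(amended mutual privacy)}.
\end{equation}
\end{defn}

Thus $\mathcal C$ is the capacity region of \cite[Definition~2]{chou}, and
\cite[Theorem~1]{chou} asserts that $\mathcal C=\mathcal R$.

\section{Main Results}\label{sec:res}

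The first result is the corrected capacity theorem.

\begin{thm}\label{th:main}
For all $L_1,L_2\geq2$, we have $\mathcal C'=\mathcal R$. More precisely:
\begin{enumerate}[(i)]
\item Every pair in $\mathcal R$ is achieved, without time-sharing, by protocols
that satisfy \eqref{eq:rel} and for which the mutual informations in
\eqref{eq:cli}, \eqref{eq:uns}, and \eqref{eq:mut2} are zero.
\item The rate pair of any sequence of protocols that satisfies
\eqref{eq:rel}--\eqref{eq:uns} is in $\mathcal R$.
\end{enumerate}
\end{thm}
\begin{proof}
See Section~\ref{sec:ach} for (i) and Section~\ref{sec:conv} for (ii).
\end{proof}

\begin{remark}
The proof of (ii) uses no form of mutual privacy, and uses \eqref{eq:cli} only with
$\A_i$ in place of $\A$. Hence $\mathcal R$ is also the capacity region under two
other natural corrections: dropping \eqref{eq:mut}, or giving each server a private
link to the client, i.e., replacing $\A$ by $\A_i$ in \eqref{eq:cli} and
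\eqref{eq:mut}.
\end{remark}

The second result shows that a correction is necessary, and that positive rates
remain achievable without it.

\begin{thm}\label{th:false}
Let $L_1,L_2\geq2$.
\begin{enumerate}[(i)]
\item If a sequence of protocols satisfies \eqref{eq:rel}--\eqref{eq:uns} at rates
with $(L_1-1)R_1+(L_2-1)R_2=1/2$, then
\[
I(X_i^n\A;F_{\bar\imath})\geq nR_{\bar\imath}-o(n),\qquad i\in\{1,2\}.
\]
In particular, no such rate pair is in $\mathcal C$.
\item Every $(R_1,R_2)\in\mathbb R_+^2$ with $(3L_1-2)R_1+(3L_2-2)R_2\leq1$ is in
$\mathcal C$.
\end{enumerate}
\end{thm}
\begin{proof}
See Section~\ref{sec:false}.
\end{proof}

Since $3L-2\leq4(L-1)$ for $L\geq2$, the two theorems give the following.

\begin{cor}\label{cor}
For all $L_1,L_2\geq2$, we have
$\frac12\mathcal R\subseteq\mathcal C\subsetneq\mathcal R$.
\end{cor}

\section{Achievability part of Theorem \ref{th:main}}\label{sec:ach}

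Let $(R_1,R_2)\in\mathcal R$ and $m_i\triangleq\lfloor(n-n^{2/3})R_i\rfloor$, so
that $m_i/n\to R_i$ and
\begin{equation}\label{eq:size}
m_1+m_2\leq b\leq (n-n^{2/3})/2 .
\end{equation}
Call a position $t$ \emph{bad} if $Y_t=1$, and \emph{good} otherwise. At a good
position, both inputs equal $Y_t/2$. The indicator vector of the bad positions is
$E^n\triangleq X_1^n\oplus X_2^n$. The scheme is Algorithm~\ref{alg}. Both servers
send uniform bits throughout a single block, so there is no time-sharing. The query
$Q_i$ depends only on $(Z_i,U_0,E^n)$, in accordance with
Definition~\ref{def:prot}.

\begin{algorithm}[ht]
\caption{Dual-source SPIR for any $L_1,L_2\geq2$}\label{alg}
\begin{algorithmic}[1]
\State Server $i\in\{1,2\}$ inputs $X_i^n\triangleq U_i$, uniform on $\{0,1\}^n$.
\State If fewer than $b$ positions are good or fewer than $b$ are bad, the client
announces an abort to both servers. Otherwise, it draws $m_1+m_2$ good positions
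and $b$ bad positions, uniformly and without replacement. In the order drawn, they
are cut into one good list and $L_i-1$ bad lists of length $m_i$, for each $i$.
\State The client sends to Server $i$ the query
$Q_i\triangleq(S_{i,1},\dots,S_{i,L_i})$, obtained by inserting the good list in
place $Z_i$ among the $L_i-1$ bad lists.
\State Server $i$ answers with $M_i\triangleq(M_{i,l})_l$, where
$M_{i,l}\triangleq F_{i,l}\oplus X_i^n[S_{i,l}]$.
\State The client outputs
$\widehat F_i\triangleq M_{i,Z_i}\oplus\frac12Y^n[S_{i,Z_i}]$.
\end{algorithmic}
\end{algorithm}

\subsection{Reliability}
The outputs are correct unless the client aborts. The number of bad positions has
mean $n/2$ and variance $n/4$. By \eqref{eq:size} and Chebyshev's inequality, an
abort has probability at most $n^{-1/3}$.

\subsection{Client privacy and amended mutual privacy}
The abort event is independent of $(Z,F_1,F_2)$, and when it occurs nothing that
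depends on these variables is sent. For all privacy conditions, we may therefore
condition on no abort, and we do so for the rest of this section. This conditioning
involves only the weight of $E^n$. Hence $E^n,X_1^n,U_0,Z,F_1,F_2$ remain mutually
independent, $X_1^n$ remains uniform, and the law of $E^n$ remains invariant under
permutations of the positions.

For every value of $Z$, the law of $Q\triangleq(Q_1,Q_2)$ is then invariant under
relabeling of the positions. So $Q$ is uniform over the sequences of
$L_1m_1+L_2m_2$ distinct positions, whatever $Z$ is. As $Q$ is a function of
$(Z,U_0,E^n)$, it follows that $Q,Z,X_1^n,F_1,F_2$ are mutually independent. Since
$M_1$ is a function of $(F_1,X_1^n,Q)$,
\begin{equation}\label{eq:key}
I(F_1X_1^nQM_1;ZF_2)=0 .
\end{equation}
This gives \eqref{eq:mut2} for $i=1$. Next, $F_2$ is uniform and independent of
$(F_1,X_1^n,X_2^n,Q,Z)$, so $M_2$ is uniform and independent of
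$(F_1,X_1^n,Q,M_1,Z)$. With \eqref{eq:key}, we get $I(F_1X_1^nQM_1M_2;Z)=0$, which
is \eqref{eq:cli} for $i=1$. The case $i=2$ is symmetric.

\subsection{Privacy of the unselected files}
The variable $V_0\triangleq(Z,U_0,Y^n,F_{1,Z_1},F_{2,Z_2})$ is independent of
$\bar F$. It determines all of $V$ except the answers $M_{i,l}$ with $l\neq Z_i$.
Given $(V_0,\bar F)$, the input pairs at the bad positions are independent and
uniform on $\{(0,1),(1,0)\}$, and each of them masks at most one file bit. Those
answers are therefore jointly uniform given $(V_0,\bar F)$. Hence $I(V;\bar F)=0$.

\section{Converse part of Theorem \ref{th:main}}\label{sec:conv}

Take protocols with $m_i/n\to R_i$ that satisfy \eqref{eq:rel}--\eqref{eq:uns}. We
first show that the input and the transcript of a server essentially determine all
its files.

\begin{lem}\label{lem:files}
For $i\in\{1,2\}$, we have $H(F_i|X_i^n\A_i)=o(n)$.
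\end{lem}
\begin{proof}
By symmetry, let $i=1$. Define $T\triangleq(X_1^n,\A_1)$ and
$\Omega\triangleq(Z_1,U_0,X_2^n)$. The event $T=(x,a)$ is the intersection of two
events: Server~1 inputs $x$ and responds as recorded in $a$; and the client, on
observing $x+X_2^n$, responds as recorded in $a$. The first depends only on
$(F_1,U_1)$ and the second only on $\Omega$. These two variables are independent,
so they remain independent given $T$.

Let $\phi_l(T)$ be a most likely value of $F_{1,l}$ given $T$. It is then also a
most likely value given $(T,\Omega)$. Since $(T,\Omega)$ determines $Z_1$ and
$\widehat F_1$,
\[
\PP[\phi_l(T)\neq F_{1,l},\,Z_1=l]\leq\PP[\widehat F_1\neq F_{1,l},\,Z_1=l].
\]
The right side tends to zero by \eqref{eq:rel}. By \eqref{eq:cli},
$I(F_1T;Z_1)\to0$, so by Pinsker's inequality the left side equals
$\PP[\phi_l(T)\neq F_{1,l}]/L_1+o(1)$. Thus $\PP[\phi_l(T)\neq F_{1,l}]\to0$, and
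Fano's inequality gives $H(F_{1,l}|T)=o(n)$. Summing over $l$ proves the lemma.
\end{proof}

\begin{lem}\label{lem:half}
Let $X_1,X_2$ be independent bits, $Y\triangleq X_1+X_2$, and
$\beta\triangleq\PP[Y=1]$. Then, with $\psi(0)\triangleq0$,
\[
H(X_1X_2|Y)\leq\psi(\beta)\triangleq\beta\min\Big\{1,\log\frac1\beta\Big\}
\leq\frac12 .
\]
\end{lem}
\begin{proof}
The output determines the inputs unless $Y=1$, so we may assume $\beta>0$, and
$H(X_1X_2|Y)=\beta H(X_1X_2|Y=1)$. Given $Y=1$, each input determines the other.
Hence $H(X_1X_2|Y=1)\leq1$, and also
\[
H(X_1X_2|Y=1)=I(X_1;X_2|Y=1)
\stackrel{(a)}{\leq}D\big(p_{X_1X_2|Y=1}\,\|\,p_{X_1}p_{X_2}\big)
\stackrel{(b)}{=}\log\frac1\beta,
\]
where
\begin{enumerate}[(a)]
\item holds because mutual information is the smallest divergence from the joint
law to a product law;
\item holds because $p_{X_1X_2|Y=1}=p_{X_1}p_{X_2}/\beta$ on the event $Y=1$.
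\end{enumerate}
Finally, $\psi(\beta)=\beta$ on $[0,1/2]$, and $\psi(\beta)=\beta\log(1/\beta)$ is
strictly decreasing on $[1/2,1]$.
\end{proof}

With $\beta_t\triangleq\PP[Y_t=1]$, we now have
\begin{align}
b=H(\bar F)&\stackrel{(a)}{=}H(\bar F|V)+o(1)\nonumber\\
&\stackrel{(b)}{\leq}H(X_1^nX_2^n|V)+o(n)\nonumber\\
&\stackrel{(c)}{\leq}\sum_{t=1}^n\psi(\beta_t)+o(n)\ \leq\ \frac n2+o(n),
\label{eq:chain}
\end{align}
where
\begin{enumerate}[(a)]
\item holds by \eqref{eq:uns};
\item holds because $V$ contains $(Z,\A)$, so that $H(\bar F|X_1^nX_2^nV)=o(n)$ by
Lemma~\ref{lem:files};
\item holds by $H(X_1^nX_2^n|V)\leq\sum_tH(X_{1,t}X_{2,t}|Y_t)$ and
Lemma~\ref{lem:half}, since $X_1^n$ and $X_2^n$ are independent.
\end{enumerate}
Dividing by $n$ gives $(R_1,R_2)\in\mathcal R$. This completes the proof of
Theorem~\ref{th:main}.

\section{Proof of Theorem \ref{th:false}}\label{sec:false}

We first locate the error in~\cite{chou}. In \cite[Algorithm~1]{chou}, as in our
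Algorithm~\ref{alg}, Server~1 can compute from $X_1^n$ and the whole transcript the
strings
\[
M_{2,l}\oplus X_1^n[S_{2,l}]=F_{2,l}\oplus E^n[S_{2,l}] .
\]
Such a string is $F_{2,l}$ if $l=Z_2$, and is the bitwise complement of $F_{2,l}$
otherwise. Server~1 is thus left with at most $L_2$ candidates for $F_2$. Step~(b)
of the proof of mutual privacy in \cite[Section~IV-A]{chou} applies a one-time pad
lemma, which requires the pads of Server~2 to be independent of the pair formed by
$X_1^n$ and the index sets. They are not.

\subsection{Proof of (i)}
The idea is that, when \eqref{eq:chain} is tight, the two inputs have almost the
same law given what the client knows. A file that the client knows and that can be
decoded with one input can then almost be decoded with the other. We use the
following case of Marton's transportation inequality, in which $d$ is the Hamming
distance.

\begin{lem}[Marton~\cite{marton}]\label{lem:marton}
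Every random vector $X$ in $\{0,1\}^k$ can be coupled with a uniform vector $X'$ in
$\{0,1\}^k$ so that $\EE[d(X,X')]\leq\sqrt{k\,(k-H(X))}$.
\end{lem}

By symmetry, let $i=1$. Define $G\triangleq F_{2,Z_2}$ and
$W\triangleq(Y^n,\A,G)$, and let $N$ be the number of positions $t$ with $Y_t=1$.

\noindent\textbf{Step 1}. By assumption, $b=n/2+o(n)$, so every inequality in
\eqref{eq:chain} is tight up to $o(n)$. The function $\psi$ is concave, being the
minimum of two concave functions. Hence
$\psi(\EE[N]/n)\geq\frac1n\sum_t\psi(\beta_t)\to1/2$. As $\psi$ is continuous and
attains its maximum $1/2$ only at $1/2$, we get $\EE[N]=n/2+o(n)$. Tightness also
gives $H(X_2^n|V)=H(X_1^nX_2^n|V)=n/2+o(n)$. By \eqref{eq:rel} and Fano's
inequality, $H(G|V)=o(n)$. Therefore
\begin{equation}\label{eq:unif}
H(X_1^n|W)=H(X_2^n|W)\geq H(X_2^n|VG)\geq H(X_2^n|V)-H(G|V)=\EE[N]-o(n).
\end{equation}

\noindent\textbf{Step 2}. Given $W=w$, both $X_1^n$ and $X_2^n$ lie in the same
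subcube of dimension $N$, namely
$\{x\in\{0,1\}^n:x_t=Y_t/2\text{ whenever }Y_t\neq1\}$. By Lemma~\ref{lem:marton},
couple each of the two conditional laws with the uniform law on this subcube, and
join the two couplings along the uniform vector. This yields a vector
$\widetilde X^n$, jointly distributed with $(X_1^n,W)$, such that
$(\widetilde X^n,W)$ has the law of $(X_2^n,W)$. By the triangle inequality,
Jensen's inequality, and \eqref{eq:unif},
\[
\delta\triangleq\frac1n\EE[d(X_1^n,\widetilde X^n)]
\leq\frac2n\sqrt{n\big(\EE[N]-H(X_2^n|W)\big)}\to0 .
\]
With $h$ the binary entropy function, subadditivity and concavity give
$H(\widetilde X^n|X_1^n)\leq H(\widetilde X^n\oplus X_1^n)\leq nh(\delta)=o(n)$.

\noindent\textbf{Step 3}. We have
\begin{align*}
H(G|X_1^n\A)&\leq H(\widetilde X^n|X_1^n)+H(G|\widetilde X^n\A)\\
&\stackrel{(a)}{=}H(G|X_2^n\A)+o(n)\\
&\stackrel{(b)}{\leq}H(F_2|X_2^n\A)+\log L_2+o(n)\stackrel{(c)}{=}o(n),
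\end{align*}
where
\begin{enumerate}[(a)]
\item holds by Step~2, since $W$ contains $(\A,G)$;
\item holds because $G$ is a function of $(F_2,Z_2)$;
\item holds by Lemma~\ref{lem:files}.
\end{enumerate}
Since $H(G)=m_2$, we conclude that
\[
I(X_1^n\A;F_2)\geq I(X_1^n\A;F_2Z_2)-\log L_2\geq I(X_1^n\A;G)-\log L_2
=nR_2-o(n).
\]
At least one of the two rates is positive, so \eqref{eq:mut} fails for $i=1$ or for
$i=2$.

\subsection{Proof of (ii)}
Let $m_i\triangleq\lfloor(n-n^{2/3})R_i\rfloor$. Each Server $i$ in turn sends a
fresh uniform key $K_i$ of $L_im_i$ bits over the MAC, while the other server sends
zeros. By the assumption on the rates, the number $n'\triangleq n-L_1m_1-L_2m_2$ of
remaining channel uses satisfies $b\leq(n'-n^{2/3})/2$. The parties run
Algorithm~\ref{alg} on these $n'$ uses, except that Server $i$ answers with
$M_i\oplus K_i$.

An abort again has probability at most $n^{-1/3}$, and as before we may condition
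on no abort. The view of the client is equivalent to its view in
Algorithm~\ref{alg} together with two independent keys, so \eqref{eq:rel} and
\eqref{eq:uns} hold. The view of Server~1, including the whole transcript, is a
function of $(F_1,X_1^{n'},Q,M_1)$ and $(K_1,M_2\oplus K_2)$. The latter pair is
uniform and independent of all variables of Algorithm~\ref{alg}. By \eqref{eq:key},
this view is independent of $(Z,F_2)$. This gives \eqref{eq:cli} and
\eqref{eq:mut} for $i=1$, and the case $i=2$ is symmetric.

\section{Concluding remarks}\label{sec:conc}

With the amended condition \eqref{eq:mut2}, the capacity region of dual-source SPIR
is $\mathcal R$, and the proof needs one symmetry argument and two short lemmas.
With the original condition \eqref{eq:mut}, the outer bound of~\cite{chou} remains
valid. So does its qualitative conclusion that positive rates are achievable
without data replication or shared randomness, although our scheme for that case
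sends the keys by time division. The outer bound is then not tight. We have located
$\mathcal C$ only within a factor of two (Corollary~\ref{cor}), and we leave its
exact determination open.

\end{document}
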